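\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\la}{\bm{\lambda}}
\newcommand{\lb}{\bar{\bm{\lambda}}}
\newcommand{\te}{\bm{\theta}}
\newcommand{\Te}{\bm{\Theta}}
\newcommand{\one}{\bm{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{A Short Convergence Proof for Dual-domain Defenses in Decentralized Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Wang, Ling and Tian on decentralized resource allocation under Byzantine attacks. The theorem asserts that robust aggregation of the dual variables brings the honest agents to consensus, and into explicit neighborhoods of the optimal primal-dual pair. We give a short proof that consists of one scalar recursion and one distance inequality. The theorem cannot be proved verbatim, because we show by counterexamples that its two error bounds are false as printed. They rely on strong convexity of the dual function, which the assumptions do not provide, and the primal bound omits the square root of the number of honest agents. Under the original assumptions alone, we prove consensus and a sharp bound in terms of the slope of the dual function. With a local consequence of the missing strong convexity, this gives the printed dual bound and the corrected primal bound, both improved by a factor of 16.
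\end{abstract}

\section{INTRODUCTION}\label{sec1}
\IEEEPARstart{A}{gents} that share a limited resource can divide it optimally by agreeing on a price, namely, a dual variable. In a decentralized network, every agent adjusts its own price and averages it with those of its neighbors. A Byzantine agent, whose messages are arbitrary, can move such an average anywhere. Wang, Ling and Tian \cite{WLT} therefore replace the average by a robust aggregation rule. Their main result, \cite[Theorem 2]{WLT}, has three parts: $a)$ a bound on the dual error, $b)$ dual consensus, and $c)$ a bound on the primal error. Our purpose is to find a simple proof of this result. Doing so also reveals two corrections that its statement needs.

\noindent\textbf{Analyses of Byzantine-resilient Algorithms.} The work of \cite{WCL} describes a robust aggregation rule by a contraction constant and a virtual weight matrix, and studies separately the average of the honest variables and their disagreement. The works of \cite{YZL} and \cite{WLT} use this framework for private learning and for resource allocation, respectively. The proof in \cite{WLT}, which is the only one of its theorem that we know, estimates squared norms. It takes five lemmas, four tuned parameters in Young's inequality, four conditions on the step size, and an explicit expansion of the resulting recursion. A different contraction framework, for constant step sizes, is given in \cite{KS}. For resource allocation, \cite{TUWA} assumes a central coordinator. The work of \cite{WLWT} treats an online problem, and keeps the dual variables bounded through regularization and clipping.

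\noindent\textbf{Gradient Methods with Errors.} It is classical that a gradient method with bounded errors reaches a neighborhood of the optimum; see, for example, \cite{NB}. When a server is present, \cite{GDH} reduces Byzantine-robust optimization to such a method, and \cite[Theorem 3]{LGV} derives convergence to a ball from the updates pointing inward outside the ball. We borrow these two ideas, as well as the splitting into average and disagreement from \cite{WCL,WLT}. No estimate from these works is invoked in our proof.

\noindent\textbf{Our Contributions.} The results are as follows.

\noindent\textbf{C1)} We give a short, self-contained analysis. The simplification comes from tracking the \emph{unsquared} disagreement \emph{divided by the step size}. The triangle inequality bounds this ratio, and the ratio in turn bounds the gradient error seen by the average price. No parameter has to be tuned, and no strong convexity of the dual function is used (Theorem \ref{t1}).

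\noindent\textbf{C2)} We recover \cite[Theorem 2]{WLT} in corrected form (Theorem \ref{t2}). Part $b)$ holds as printed. Parts $a)$ and $c)$ hold with smaller constants under a local consequence of the dual strong convexity that \cite{WLT} uses, once a factor $\sqrt{H}$ is restored in part $c)$. Here $H$ is the number of honest agents.

\noindent\textbf{C3)} We show that neither correction can be omitted. In one example, all the hypotheses of \cite[Theorem 2]{WLT} hold and the prices tend to infinity. In another, our bounds are attained and the printed primal bound is violated.

\noindent\textbf{Paper Organization:} Sections \ref{sec2} and \ref{sec3} recall the problem and the algorithm. Section \ref{sec4} states the results, Section \ref{sec5} gives the examples, and Section \ref{sec6} concludes. The whole proof of Theorems \ref{t1} and \ref{t2} is in Appendix \ref{appA}. Appendix \ref{appB} proves some complements.

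\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\one\in\RR^H$ for the vector of ones. Let $P:=I-\frac1H\one\one^\top$. If $X\in\RR^{H\times D}$ has rows $\bm{x}_i$ with average $\bar{\bm{x}}$, its disagreement is the seminorm
\begin{align*}
\sigma(X):=\frac{\|PX\|_F}{\sqrt H}=\Big(\frac1H\sum_{i}\|\bm{x}_i-\bar{\bm{x}}\|^2\Big)^{1/2}\le\frac{\|X\|_F}{\sqrt H}.
\end{align*}

\section{PROBLEM STATEMENT}\label{sec2}
There are $J$ agents on an undirected graph, and $\cN_i$ is the set of neighbors of agent $i$. The agents in $\cH=\{1,\dots,H\}$ are honest and the others are Byzantine. Given costs $f_i$, sets $C_i\subset\RR^D$ and an average supply $\bm{s}\in\RR^D$, the honest agents seek the allocation $\Te=[\te_1;\cdots;\te_H]\in\RR^{HD}$ that solves
\begin{align}\label{problem}
\min_{\te_i\in C_i}\ \frac1H\sum_{i\in\cH}f_i(\te_i),\quad s.t.\quad \frac1H\sum_{i\in\cH}\te_i=\bm{s}.
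\end{align}
The response of agent $i$ to a price $\la\in\RR^D$ is
\begin{align*}
\te_i(\la):=\arg\min_{\te\in C_i}\{f_i(\te)+\la^\top\te\},
\end{align*}
and $\bar{\te}(\la)$ is the average of the honest responses. The dual problem is to minimize the convex function
\begin{align}\label{dual}
g(\la):=\frac1H\sum_{i\in\cH}\max_{\te\in C_i}\{\la^\top(\bm{s}-\te)-f_i(\te)\}.
\end{align}
Under Assumption \ref{a1} below, the maximizers are unique and $\nabla g(\la)=\bm{s}-\bar{\te}(\la)$.

\section{BYZANTINE-RESILIENT DECENTRALIZED RESOURCE ALLOCATION}\label{sec3}
Let $\gamma^k>0$ be the step size and put $\eta_k:=\gamma^k/J$. In \cite[Algorithm 2]{WLT}, honest agent $i$ computes
\begin{align}
\te_i^k&=\te_i(\la_i^k),\label{alg1}\\
\la_i^{k+\frac12}&=\la_i^k-\eta_k(\bm{s}-\te_i^k),\label{alg2}\\
\la_i^{k+1}&=AGG_i\big(\la_i^{k+\frac12},\{\check{\la}_j^{k+\frac12}\}_{j\in\cN_i}\big).\label{alg3}
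\end{align}
The message $\check{\la}_j$ equals $\la_j$ if $j$ is honest, and is arbitrary otherwise. The honest prices $\la_i^k$ form the rows of $\Lambda^k\in\RR^{H\times D}$ and have average $\lb^k$. The same notation is used at half steps. The initial prices are arbitrary.

\noindent\textbf{Robust Aggregation Rules.} The rules $AGG_i$ enter only through the following property, taken from \cite{WCL,WLT}.

\begin{definition}\label{d1}
Let $\cH_i:=(\cN_i\cap\cH)\cup\{i\}$, and let $E=[e_{ij}]\in\RR^{H\times H}$ be row stochastic, with $e_{ij}>0$ exactly when $j\in\cH_i$. The rules have virtual weight matrix $E$ and contraction constant $\rho\ge0$ if, for all $i\in\cH$ and all inputs,
\begin{align}\label{rule}
\|AGG_i(\la_i,\{\check{\la}_j\}_{j\in\cN_i})-\lb_i\|\le\rho\max_{j\in\cH_i}\|\la_j-\lb_i\|,
\end{align}
where $\lb_i:=\sum_{j\in\cH}e_{ij}\la_j$.
\end{definition}

As in \cite{WLT}, we set $\kappa:=\|PE\|^2$ and $\chi:=\|E^\top\one-\one\|/\sqrt H$.

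\section{CONVERGENCE ANALYSIS}\label{sec4}
We need only the parts of \cite[Assumptions 1--3]{WLT} that concern the honest agents.

\begin{assumption}\label{a1}
Each $f_i$ is $u_f$-strongly convex and $L_f$-smooth. Each $C_i$ is convex and compact.
\end{assumption}

\begin{assumption}\label{a2}
Problem \eqref{problem} has a feasible point in the relative interior of $C_1\times\cdots\times C_H$.
\end{assumption}

\begin{assumption}\label{a3}
The rules satisfy Definition \ref{d1} with $\kappa<1$.
\end{assumption}

Assumption \ref{a2} is Slater's condition. Its only role is to provide an optimal primal-dual pair $(\Te^*,\la^*)$, which we fix. Thus $\te_i^*=\te_i(\la^*)$ and $\nabla g(\la^*)=\bm{0}$. Let $\delta>0$ be any constant such that
\begin{align}\label{delta}
\|\te_i(\la)-\bar{\te}(\la)\|\le H\delta,\quad\forall i\in\cH,\ \forall\la\in\RR^D.
\end{align}
It exists because the sets $C_i$ are bounded, and it is the same $\delta$ as in \cite{WLT}. We allow all step sizes with
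\begin{align}\label{steps}
\gamma^k\to0,\qquad\sum_k\gamma^k=\infty,\qquad\frac{\gamma^{k+1}}{\gamma^k}\to1.
\end{align}
These include the multiples of $1/(k+k_0)$ in the proof of \cite{WLT}, and the choices $(k+1)^{-0.1}$ and $(k+1)^{-0.7}$ in its experiments. All limits are taken as $k\to\infty$.

\subsection{The Original Statement}
Suppose that $\rho<\frac{1-\kappa}{8\sqrt H}$. Put $\beta:=\frac{1}{H(u_f+L_f)}$, $\epsilon:=1-\kappa-8\rho\sqrt H$,\footnote{The statement of \cite[Theorem 2]{WLT} has $\epsilon=\kappa-8\rho\sqrt H$. This misprint can make $1+9/\epsilon^3$ negative. We use the value defined in \cite[Lemma 4]{WLT}, which is the one used in the proof there.} and
\begin{align*}
R:=\frac{\sqrt{192}\,\delta}{\beta}\sqrt{1+\frac{9}{\epsilon^3}}\sqrt{4\rho^2H+\chi^2}.
\end{align*}
For a suitable $\gamma^k=O(\frac1k)$, \cite[Theorem 2]{WLT} asserts that
\begin{align}
\limsup\textstyle\sum_{i\in\cH}\|\la_i^k-\la^*\|&\le HR,\label{claima}\\
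\lim\textstyle\sum_{i\in\cH}\|\la_i^k-\lb^k\|&=0,\label{claimb}\\
\limsup\|\Te^k-\Te^*\|&\le R/u_f.\label{claimc}
\end{align}

Two steps of its proof are invalid. First, \cite[Lemma 2]{WLT} uses conjugacy to infer from the smoothness of $f_i$ that $g$ is $\frac1{L_f}$-strongly convex. However, the function being conjugated is $f_i$ plus the indicator of $C_i$, which is not smooth. In fact $\nabla g$ is bounded, so $g$ is never strongly convex on $\RR^D$. Second, the Lagrangian of \eqref{problem} is treated as $u_f$-strongly convex in $\Te$, whereas the assumptions give only the modulus $u_f/H$. Section \ref{sec5} shows that the first step makes \eqref{claima} false and the second makes \eqref{claimc} false.

\subsection{Convergence under the Original Assumptions}
Define
\begin{align}\label{qb}
q:=\sqrt\kappa+\rho\sqrt{2H},\qquad b:=\frac{H\delta\,(\chi+\rho\sqrt{2H})}{1-q}.
\end{align}
We will see that aggregation shrinks the disagreement by the factor $q$, and that $b$ bounds the gradient error in the limit. This error competes with the least outward slope of $g$ at distance $r$ from $\la^*$,
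\begin{align*}
\omega(r):=\min_{\|\bm{v}\|=1}\langle\nabla g(\la^*+r\bm{v}),\bm{v}\rangle.
\end{align*}
Let $r^*:=\inf\{r>0:\omega(r)>b\}$, with $\inf\emptyset=\infty$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{steps} hold, and let $q<1$. Under any Byzantine attack, the iterates \eqref{alg1}--\eqref{alg3} satisfy\\
$a)$ $\limsup\max_{i\in\cH}\|\la_i^k-\la^*\|\le r^*$,\\
$b)$ $\sum_{i\in\cH}\|\la_i^k-\lb^k\|=O(\gamma^k)$,\\
$c)$ $\limsup\max_{i\in\cH}\|\te_i^k-\te_i^*\|\le r^*/u_f$.
\end{theorem}

\subsection{Recovery of the Original Bounds}
The strong convexity asserted in \cite{WLT} would imply
\begin{align}\label{growth}
\langle\nabla g(\la),\la-\la^*\rangle\ge\frac{1}{L_f}\|\la-\la^*\|^2
\end{align}
for every $\la$. We need \eqref{growth} only near $\la^*$, where it is compatible with compact sets $C_i$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{steps} hold, and let $\rho<\frac{1-\kappa}{8\sqrt H}$. Then $q<1$, $L_fb\le R/16$, and \eqref{claimb} holds. If \eqref{growth} holds on some ball centered at $\la^*$ with radius larger than $L_fb$, then $r^*\le L_fb$ and
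\begin{align}
\limsup\sum_{i\in\cH}\|\la_i^k-\la^*\|&\le HL_fb\le\frac{HR}{16},\label{newa}\\
\limsup\|\Te^k-\Te^*\|&\le\frac{\sqrt HL_fb}{u_f}\le\frac{\sqrt H}{16}\cdot\frac{R}{u_f}.\label{newc}
\end{align}
\end{theorem}

Both theorems are proved in Appendix \ref{appA}. Bound \eqref{newa} implies \eqref{claima}, and \eqref{newc} implies the printed bound \eqref{claimc} when $H\le256$. For every $H$, the printed value $R/u_f$ bounds the limiting error of each single agent, by part $c)$ of Theorem \ref{t1}. Like \eqref{claima}--\eqref{claimc}, our statements are asymptotic; we do not pursue the finite-$k$ estimates that appear inside the proof in \cite{WLT}.

The next proposition is not needed for the two theorems. It gives guarantees that do not require checking \eqref{growth}, and is proved in Appendix \ref{appB}.

\begin{proposition}\label{p1}
Let the hypotheses of Theorem \ref{t1} hold.\\
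$a)$ If each $C_i$ contains the ball of radius $m>0$ around $\te_i^*$ and $m\ge1.04\,b$, then $r^*\le14L_fb$.\\
$b)$ If $\rho=\chi=0$ and $\la^*$ is the only minimizer of $g$, then $r^*=0$.\\
$c)$ If $D=1$, then $\limsup\frac1H\sum_{i\in\cH}|\te_i^k-\te_i^*|\le b$, even when $r^*=\infty$.
\end{proposition}

Since $14L_fb\le R$ under the original hypotheses, part $a)$ gives \eqref{claima} whenever the optimal allocations keep a margin of $1.04\,b$ from their local constraints. Part $b)$ gives the attack-free result \cite[Theorem 1]{WLT} for a unique dual optimum. Part $c)$ shows that, for a single resource, the allocations remain accurate on average even if the prices diverge.

\section{ANALYTICAL EXAMPLES}\label{sec5}
Both cases use the same problem. Take $D=1$, $\bm{s}=0$, and a complete graph with one Byzantine agent and an even number $H$ of honest agents. Let $a_i=1$ for half of the honest agents, $a_i=-1$ for the other half, and $a_J=0$ for the Byzantine agent. For $m>0$, put
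\begin{align*}
f_i(\theta)=\tfrac12(\theta-a_i)^2,\qquad C_i=[a_i-m,\,a_i+m].
\end{align*}
Assumptions \ref{a1} and \ref{a2} hold with $u_f=L_f=1$. The assumptions of \cite{WLT} on the full network of $J$ agents hold too, with uniform weights. Writing $\Pi$ for the projection onto $[-m,m]$, we have $\theta_i(\lambda)=a_i-\Pi(\lambda)$ and $\nabla g=\Pi$. Hence $\omega(r)=\min\{r,m\}$, the unique optimal pair is $\theta_i^*=a_i$, $\lambda^*=0$, and \eqref{delta} holds with $\delta=1/H$.

If the honest agents share a price $\lambda^k$, their messages are $\lambda^k+\eta_k(a_i-\Pi(\lambda^k))$. In both cases below, they then share the next price
\begin{align}\label{example}
\lambda^{k+1}=\lambda^k+\eta_k\big(t-\Pi(\lambda^k)\big)
\end{align}
for a constant $t\in(0,1)$. We start from a common $\lambda^0$, as \cite{WLT} does.

\subsection{Case 1: Divergent Prices under Trimmed Mean}
Let $H\ge100$. Each honest agent deletes the largest and the smallest of its received messages, and averages the rest together with its own value. The output is nondecreasing in the Byzantine message. When this message is very large or very small, the output is the average of all honest values but one, say $\lambda_j$, and thus equals $\bar\lambda+\frac{\bar\lambda-\lambda_j}{H-1}$. Therefore Definition \ref{d1} holds with $E=\frac1H\one\one^\top$ and $\rho=\frac1{H-1}$. Since $\kappa=0$ and $\rho<\frac1{8\sqrt H}$, all the hypotheses of \cite[Theorem 2]{WLT} are met.

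Let the Byzantine message always exceed the honest ones. Every honest agent deletes it, along with one message from an agent with $a_j=-1$. This gives \eqref{example} with $t=\frac1{H-1}$. If $m<t$, then
\begin{align*}
\lambda^k\ge\lambda^0+(t-m)\sum_{l<k}\eta_l.
\end{align*}
For nonsummable step sizes, $\lambda^k\to\infty$, so \eqref{claima} fails with any finite right-hand side. For arbitrary positive step sizes, it fails whenever $\lambda^0>R$. Some condition on the growth of $g$ is thus unavoidable.

\subsection{Case 2: Tightness and the Factor $\sqrt H$}
We add local constraints to the example of unequal weights in \cite[Section IV-C]{WCL}. Fix $t\in(0,1)$, and let each honest agent output $\sum_{j\in\cH}e_{ij}\lambda_j$ with $e_{ij}=(1+ta_j)/H$. Then \eqref{example} holds, and
\begin{align*}
\rho=\kappa=q=0,\quad\chi=b=t,\quad\epsilon=1,\quad R=\sqrt{7680}\,t.
\end{align*}

If $m>t$, then \eqref{growth} holds on $[-m,m]$, so Theorem \ref{t2} applies and $r^*=t$. From $\lambda^0=t$ we get $\lambda^k=t$ for all $k$, whatever the step sizes are. Consequently,
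\begin{align*}
\sum_{i\in\cH}|\lambda_i^k-\lambda^*|=Ht,\qquad\|\Te^k-\Te^*\|=\sqrt H\,t.
\end{align*}
Parts $a)$ and $c)$ of Theorem \ref{t1}, and the first inequalities in \eqref{newa} and \eqref{newc}, are equalities. The printed bound \eqref{claimc} fails for $H>7680$, although no local constraint is ever active.

If $m<t$, the prices diverge under \eqref{steps} as in Case 1. Hence the number $1.04$ in Proposition \ref{p1} cannot be replaced by any number below $1$.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec6}
Robust aggregation keeps the disagreement of the honest prices within a multiple of the step size. Their average therefore follows a gradient method with bounded error, and moves toward the optimum wherever the slope of the dual function exceeds this error. These two facts prove the theorem of \cite{WLT}, with the two corrections that it requires. Our bounds are attained when $\rho=0$. We have not determined whether their dependence on $\rho\sqrt H$ is optimal.

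\appendices
\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{appA}
Optimality of $\te_i(\la)$ gives $\langle\nabla f_i(\te_i(\la))+\la,\te_i(\bm{\mu})-\te_i(\la)\rangle\ge0$ for all $\la$ and $\bm{\mu}$. Add to it the same inequality with $\la$ and $\bm{\mu}$ exchanged. By strong convexity of $f_i$,
\begin{align}\label{response}
u_f\|\te_i(\la)-\te_i(\bm{\mu})\|^2\le\langle\la-\bm{\mu},\te_i(\bm{\mu})-\te_i(\la)\rangle.
\end{align}
Hence each $\te_i(\cdot)$ is $\frac1{u_f}$-Lipschitz, and in particular
\begin{align}\label{lip}
\Big(\frac1H\sum_{i\in\cH}\|\te_i^k-\te_i(\lb^k)\|^2\Big)^{1/2}\le\frac{\sigma(\Lambda^k)}{u_f}.
\end{align}

\subsection{Part $b$ of Theorem \ref{t1}}
Let $y_k:=\sigma(\Lambda^{k+\frac12})$ and write $\Lambda^{k+1}=E\Lambda^{k+\frac12}+W^k$. Any two rows of $\Lambda^{k+\frac12}$ are at distance at most $\sqrt2\,\|P\Lambda^{k+\frac12}\|_F=\sqrt{2H}\,y_k$, and $\lb_i^{k+\frac12}$ is a convex combination of the rows. By \eqref{rule}, the rows of $W^k$ therefore satisfy
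\begin{align}\label{residual}
\|\bm{w}_i^k\|\le\rho\sqrt{2H}\,y_k.
\end{align}
Since $E\one=\one$, we have $PE=PEP$, and so $\sigma(EX)\le\sqrt\kappa\,\sigma(X)$ for every $X$. The triangle inequality now gives
\begin{align}\label{contract}
\sigma(\Lambda^{k+1})\le q\,y_k.
\end{align}
By \eqref{delta} and \eqref{lip}, the matrix with rows $\te_i^k$ has disagreement at most $H\delta+\sigma(\Lambda^k)/u_f$. Thus \eqref{alg2} gives $y_k\le(1+\eta_k/u_f)\,\sigma(\Lambda^k)+\eta_kH\delta$. Together with \eqref{contract}, this yields
\begin{align*}
\frac{y_k}{\eta_k}\le\Big[q\Big(1+\frac{\eta_k}{u_f}\Big)\frac{\eta_{k-1}}{\eta_k}\Big]\frac{y_{k-1}}{\eta_{k-1}}+H\delta.
\end{align*}
By \eqref{steps}, the bracket is eventually below any given $q'\in(q,1)$. Summing a geometric series and letting $q'\downarrow q$, we obtain
\begin{align}\label{ratio}
\limsup\frac{y_k}{\eta_k}\le\frac{H\delta}{1-q}.
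\end{align}
Therefore $\sum_{i\in\cH}\|\la_i^k-\lb^k\|\le H\sigma(\Lambda^k)\le Hy_{k-1}=O(\gamma^k)$.

\subsection{Part $a$ of Theorem \ref{t1}}
\noindent\textbf{Bounding the gradient error:} The vector $E^\top\one-\one$ is orthogonal to $\one$, so
\begin{align*}
\lb^{k+1}-\lb^{k+\frac12}=\frac1H(P\Lambda^{k+\frac12})^\top(E^\top\one-\one)+\frac1H\sum_{i\in\cH}\bm{w}_i^k.
\end{align*}
By \eqref{residual}, this vector has norm at most $(\chi+\rho\sqrt{2H})\,y_k$. By \eqref{alg2} and \eqref{lip}, $\lb^{k+\frac12}$ differs from $\lb^k-\eta_k\nabla g(\lb^k)$ by at most $\eta_k\sigma(\Lambda^k)/u_f=o(\eta_k)$. Hence \eqref{ratio} gives
\begin{align}\label{inexact}
\lb^{k+1}=\lb^k-\eta_k\big(\nabla g(\lb^k)+\bm{\xi}^k\big),\quad\limsup\|\bm{\xi}^k\|\le b.
\end{align}
Since the sets $C_i$ are bounded, there is a constant $M$ with $\|\nabla g(\lb^k)+\bm{\xi}^k\|\le M$ for all $k$.

\noindent\textbf{Bounding the distance:} There is nothing to prove if $r^*=\infty$. Otherwise, take any $r>0$ with $\omega(r)>b$, and put $c:=(\omega(r)-b)/2$ and $d_k:=\|\lb^k-\la^*\|$. Suppose that $d_k\ge r$. The slope of the convex function $g$ is nondecreasing along each ray from $\la^*$, so $\langle\nabla g(\lb^k),\lb^k-\la^*\rangle\ge\omega(r)d_k$. For all large $k$, we also have $\|\bm{\xi}^k\|\le b+c$ and $\eta_kM^2\le cr$. Then \eqref{inexact} yields
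\begin{align}\label{descent}
d_{k+1}^2&\le d_k^2-2\eta_kd_k\big(\omega(r)-\|\bm{\xi}^k\|\big)+\eta_k^2M^2\notag\\
&\le d_k^2-cr\eta_k.
\end{align}
As $\sum_k\eta_k=\infty$, there must be arbitrarily large $n$ with $d_n<r$. From such an $n$ on, a step with $d_k\ge r$ does not increase the distance, and a step with $d_k<r$ increases it by at most $M\eta_k$. By induction, $d_k\le r+M\sup_{l\ge n}\eta_l$ for all $k\ge n$. Letting $n\to\infty$ and taking the infimum over $r$ gives $\limsup d_k\le r^*$. Together with part $b)$, this proves part $a)$.

\subsection{Part $c$ of Theorem \ref{t1}}
We have $\|\te_i^k-\te_i^*\|=\|\te_i(\la_i^k)-\te_i(\la^*)\|\le\|\la_i^k-\la^*\|/u_f$, and part $a)$ applies. \hfill$\blacksquare$

\subsection{Theorem \ref{t2}}
Put $\zeta:=\sqrt{4\rho^2H+\chi^2}$. From $1-\sqrt\kappa\ge(1-\kappa)/2$, we get $1-q\ge\epsilon/2>0$. So Theorem \ref{t1} applies and gives \eqref{claimb}. The Cauchy--Schwarz inequality gives $\chi+\rho\sqrt{2H}\le\sqrt{3/2}\,\zeta$. Since $HL_f\le1/\beta$ and $\epsilon\le1$,
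\begin{align*}
L_fb\le\sqrt6\,\frac{\delta\zeta}{\beta\epsilon},\qquad R\ge\sqrt{1728}\,\frac{\delta\zeta}{\beta\epsilon}\ge16L_fb.
\end{align*}
If \eqref{growth} holds on a ball of radius larger than $L_fb$, then $\omega(r)\ge r/L_f>b$ for all $r$ slightly larger than $L_fb$. Thus $r^*\le L_fb$, and parts $a)$ and $c)$ of Theorem \ref{t1} give \eqref{newa} and \eqref{newc}. \hfill$\blacksquare$

\begin{remark}
Both theorems extend to closed, convex, unbounded sets $C_i$ for which \eqref{delta} holds. This includes $C_i=\RR^D$, where $g$ really is $\frac1{L_f}$-strongly convex. Only the use of $M$ changes. Averaging \eqref{response} over $i$ gives $u_f\|\nabla g(\la)\|^2\le\langle\nabla g(\la),\la-\la^*\rangle$. Hence, for large $k$, \eqref{descent} holds with $(1-\eta_k/u_f)\,\omega(r)$ in place of $\omega(r)$ and $2\|\bm{\xi}^k\|^2$ in place of $M^2$. A step with $d_k<r$ has length at most $\eta_k(r/u_f+\|\bm{\xi}^k\|)=O(\eta_k)$, as before.
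\end{remark}

\section{Proof of Proposition \ref{p1}}\label{appB}
Convexity of $g$ gives
\begin{align}\label{values}
r\,\omega(r)\ge\min_{\|\bm{v}\|=1}g(\la^*+r\bm{v})-g(\la^*).
\end{align}

\subsection{Part $a$ of Proposition \ref{p1}}
Since $\te_i^*$ is interior to $C_i$, we have $\nabla f_i(\te_i^*)=-\la^*$. For $\|\bm{v}\|=1$ and $0<t\le m$, the point $\te_i^*-t\bm{v}$ lies in $C_i$, and smoothness gives
\begin{align*}
f_i(\te_i^*-t\bm{v})\le f_i(\te_i^*)+t\,\bm{v}^\top\la^*+L_ft^2/2.
\end{align*}
Using these points in \eqref{dual}, we get $g(\la^*+r\bm{v})\ge g(\la^*)+tr-L_ft^2/2$. By \eqref{values}, $\omega(r)\ge t-L_ft^2/(2r)$. Therefore
\begin{align*}
r^*\le\frac{L_ft^2}{2(t-b)},\quad\forall t\in(b,m].
\end{align*}
If $b>0$, the choice $t=1.04\,b$ gives $r^*\le13.52L_fb$. If $b=0$, let $t\downarrow0$.

\subsection{Part $b$ of Proposition \ref{p1}}
Here $b=0$. For every $r>0$, the right-hand side of \eqref{values} is positive, because $g$ is continuous and has no other minimizer. Hence $r^*=0$.

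\subsection{Part $c$ of Proposition \ref{p1}}
When $D=1$, each response is nonincreasing by \eqref{response}. The differences $\theta_i(\lambda)-\theta_i^*$ thus have a common sign, and $\frac1H\sum_{i\in\cH}|\theta_i(\lambda)-\theta_i^*|=|g'(\lambda)|$. By \eqref{lip} and consensus, it suffices to prove $\limsup|g'(\bar\lambda^k)|\le b$.

Fix $b'>b$. If $k$ is large and $g'(\bar\lambda^k)\ge b'$, then $\bar\lambda^k>\lambda^*$, and \eqref{inexact} gives $\bar\lambda^{k+1}\le\bar\lambda^k-\eta_k(b'-b)/2$. Such steps do not increase $g'$, and cannot continue forever because $\sum_k\eta_k=\infty$. Any other step changes $g'$ by at most $M\eta_k/u_f$. The induction after \eqref{descent} now gives $\limsup g'(\bar\lambda^k)\le b'$. Symmetrically, $\liminf g'(\bar\lambda^k)\ge-b'$. Letting $b'\downarrow b$ finishes the proof. \hfill$\blacksquare$

\end{document}
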